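\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mainresult}{Main Result}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Shat}{\widehat{S}}
\newcommand{\Ctil}{\widetilde{C}}
\newcommand{\lmin}{\ell_{\min}}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\Thash}{\mathsf{T}_{\rm hash}}
\newcommand{\Shash}{\mathsf{S}_{\rm hash}}

\begin{document}

\title{A Short Analysis of Fast Binary Splitting\\ for Non-Adaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Price and Scarlett that non-adaptive binary splitting finds $k$ defectives among $n$ items using $O(k\log n)$ tests and $O(k \log n)$ decoding time, with failure probability $O(k^{-c})$ for any constant $c$. Existing proofs rely on branching process theory or on counting trees. Ours uses a single lemma, proved by a direct induction: At every level, the size $N$ of the decoder's list satisfies $\EE[4^N]\le 4^{4k}$. Correctness and decoding time both follow by convexity, with no change to the algorithm and no restriction on how $k$ scales with $n$. We also give a short analysis of the low-storage variant, showing that $4$-wise independent hashing suffices. This answers a question of Price and Scarlett.
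\end{abstract}

\section{Introduction}\label{sec:intro}

In group testing, a small set of defective items is to be identified from pooled tests, each of which reveals only whether its pool contains a defective \cite{Dor43,AJS19}. It is well known that $O(k\log n)$ random non-adaptive tests are enough to find $k$ defectives among $n$ items with high probability. In 2020, Price and Scarlett \cite{PS20} and Cheraghchi and Nakos \cite{CN20} independently showed that the decoding time can be $O(k \log n)$ as well. Their decoder descends a binary tree of groups of items, and abandons any group that appears in a negative test.

The difficulty in analyzing this decoder is to show that it rarely explores many groups that contain no defective. In this paper, we show that this follows from one exponential moment bound and convexity. We first fix the notation, and then compare our argument with the existing ones.

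\subsection{Problem Setup}\label{sec:setup}

The items are $1,\dotsc,n$, and an unknown set $S$ of at most $k$ of them is defective. A test is a set of items, and it is \emph{positive} if it intersects $S$. All tests are chosen, possibly at random, before any outcome is seen, and a decoder then computes an estimate $\Shat$. We work under the for-each guarantee, meaning that $S$ is arbitrary but fixed, and probabilities are taken over the choice of tests.

Logarithms are to base $2$. Rounding $k$ up and adding non-defective items if necessary, we take $k$ and $n$ to be powers of two with $2\le k\le n$. As in \cite{PS20}, time is measured in the word-RAM model, so that reading a stored index or a test outcome costs $O(1)$. Implied constants may depend on the error exponent $c$, but not on $n$, $k$, or $S$.

\subsection{Related Work}\label{sec:related}

We refer to \cite{AJS19} for a survey of group testing, and focus here on the existing analyses of binary splitting. These control two quantities, namely, the number of candidates that reach the final level and the total number of nodes visited. Their methods are summarized in Table~\ref{tbl:proofs}, and outlined as follows:
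\begin{itemize}
\item {\bf Sums over sub-trees.} Price and Scarlett \cite{PS20} decompose the explored nodes into independent non-defective sub-trees. They show that the size and the number of leaves of each sub-tree are sub-exponential, using Dwass's total progeny formula \cite{Dwa69} for the former and a separate induction for the latter, and then apply a concentration inequality. The proof has nine lemmas.
\item {\bf Counting trees.} Cheraghchi and Nakos \cite{CN20} take a union bound over the trees that the decoder might explore, which they count using Catalan numbers. This argument is elementary, and also gives for-all guarantees. However, it bounds the final list by $O(k\log\frac nk)$ rather than $O(k)$, and their for-each scheme uses an additional batch of tests.
\item {\bf Generating functions.} The work closest to ours is that of Wang, Gabrys, and Guruswami \cite[Sec.~III]{WGG24}, who re-derive the result on the way to improving its constants. They write a recursion for the generating function of the list size, and bound its iterates by those of a M\"obius transformation. They treat the decoding time in a second argument, using Dwass's formula and the Catalan generating function.
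\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{Reference} & \textbf{Final list} & \textbf{Nodes visited}\\
\hline\hline
\cite{PS20} & Tail induction, concentration & Total progeny, concentration\\ \hline
\cite{CN20} & Additional batch of tests & Counting trees\\ \hline
\cite{WGG24} & Iterated M\"obius transformations & Total progeny, Catalan series\\ \hline
\textbf{This Paper} & \multicolumn{2}{c|}{Lemma \ref{lem:moment} and convexity}\\ \hline
\end{tabular}
\caption{Main tools in the analyses of non-adaptive binary splitting.\label{tbl:proofs}}
\end{table}

Binary splitting has also been extended to noisy and constrained tests \cite{PST21,LM24}, and to graph learning. In the latter setting, Ta \cite{Ta26} avoids a union bound over the levels by means of a second moment bound on the total workload.

\subsection{Summary of Results}\label{sec:contr}

Our main contribution is a new proof of the following result of \cite{PS20}, stated formally in Theorem~\ref{thm:main1}.

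\begin{mainresult}
{\em (Guarantees for Binary Splitting -- Informal Version)} For any constant $c>0$, binary splitting recovers $S$ with probability $1-O(k^{-c})$ from $O(k\log n)$ tests, in time $O(k\log n)$ and with $O(n\log^2k)$ bits of storage.
\end{mainresult}

We follow the list size from level to level, as in \cite[Sec.~3]{PS20} and \cite{WGG24}. In particular, our one-step estimate \eqref{eq:step} is essentially the recursion \cite[Eq.~(1)]{WGG24} evaluated at a single point. The simplification comes from two observations:
\begin{itemize}
\item The recursion does not need to be solved, because Jensen's inequality turns it into an induction on a single number.
\item The decoding time needs no separate analysis. After normalization it is an average of list sizes, and an exponential moment bound passes to averages however dependent their terms are.
\end{itemize}

A similar induction gives our second result, stated formally in Theorem~\ref{thm:main2}.

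\begin{mainresult}
{\em (Guarantees with $4$-Wise Independence -- Informal Version)} For any constant $c>0$, binary splitting with $4$-wise independent polynomial hashing recovers $S$ with probability $1-O(k^{-c})$ from $O(k\log n)$ tests, in time $O(k\log n)$ and with $O(k\log n+\log^2n)$ bits of storage.
\end{mainresult}

The corresponding result of \cite{PS20} uses $\Theta(\log k)$-wise independence, and has failure probability $O(k^{-c}\log n)$ and decoding time $O(k\log k\cdot\log n)$. It was asked there whether $O(1)$-wise independence is enough, and we are not aware of an earlier answer.

\section{Non-Adaptive Binary Splitting Algorithm}\label{sec:alg}

In this section, we recall the algorithm of \cite{PS20}, state its guarantees, and prove them.

\subsection{Description of the Algorithm}\label{sec:description}

Place the items at the leaves of a complete binary tree, so that level $\ell$ has $2^\ell$ nodes, and identify each node with the set of items below it. A node is \emph{defective} if it intersects $S$; hence, each level has at most $k$ defective nodes. Placing a node in a test means placing all of its items there.

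Let $\lmin=\log k$, $\lmax=\log n$, and $R=C'\log k$, where $C$ and $C'$ denote positive integer parameters. The tests are as follows, with all placements made independently:
\begin{itemize}
\item Each level $\ell=\lmin,\dotsc,\lmax-1$ has its own sequence of $Ck$ tests, and every node of that level is placed in a uniformly random one of them.
\item The final level $\lmax$ has $R$ sequences of $2k$ tests, and every item is placed in one uniformly random test of each sequence.
\end{itemize}
The decoder computes a list $\Gc^{(\ell)}$ of nodes at each level:
\begin{itemize}
\item The list $\Gc^{(\lmin)}$ contains all $k$ nodes of level $\lmin$.
\item For $\ell<\lmax$, the list $\Gc^{(\ell+1)}$ consists of the children of those nodes of $\Gc^{(\ell)}$ whose test is positive.
\item The output $\Shat$ consists of those items of $\Gc^{(\lmax)}$ whose $R$ final tests are all positive.
\end{itemize}

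\subsection{Algorithmic Guarantees}\label{sec:guarantees}

The following is \cite[Thm.~1]{PS20}, with explicit parameters.

\begin{theorem}\label{thm:main1}
{\em (Guarantees for Binary Splitting)} Fix $c>0$, and set $C=16$ and $C'=\lceil c\rceil+1$. The algorithm of Section~\ref{sec:description} uses $O(k\log n)$ tests, and for every set $S$ of at most $k$ items, the following hold with probability at least $1-4k^{-c}-4^{-k}=1-O(k^{-c})$:
\begin{itemize}
\item $\Shat=S$;
\item the decoding time is $O(k\log n)$;
\item the storage is $O(n\log^2k)$ bits.
\end{itemize}
\end{theorem}

\subsection{Analysis}\label{sec:analysis}

The list $\Gc^{(\ell)}$ is determined by the placements at the levels before $\ell$. Let $N_\ell=|\Gc^{(\ell)}|$, and for $\ell<\lmax$, let $Z_\ell$ be the number of non-defective nodes of $\Gc^{(\ell)}$ whose test is positive. Only these nodes and the defective ones pass their children to the next list, so
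\begin{equation}\label{eq:rec}
N_{\ell+1}\le 2k+2Z_\ell .
\end{equation}

\subsubsection{Bounding the list size}

\begin{lemma}\label{lem:moment}
{\em (Exponential Moment of the List Size)} For $C=16$ and all $\ell=\lmin,\dotsc,\lmax$, we have $\EE[4^{N_\ell}]\le 4^{4k}$.
\end{lemma}

\begin{proof}
We use induction, starting from $N_{\lmin}=k$. Condition on the placements at the levels before $\ell$, and on those of the defective nodes at level $\ell$. This fixes $\Gc^{(\ell)}$, and it fixes the positive tests of level $\ell$, which are at most $k$ out of $16k$. The non-defective nodes of $\Gc^{(\ell)}$ then land in positive tests independently, each with probability at most $\frac1{16}$, so the conditional mean of $16^{Z_\ell}$ is at most $(1+\frac{15}{16})^{N_\ell}\le 2^{N_\ell}$. By \eqref{eq:rec}, Jensen's inequality, and the induction hypothesis,
\begin{equation}\label{eq:step}
\EE\big[4^{N_{\ell+1}}\big]\le 4^{2k}\,\EE\big[2^{N_\ell}\big]\le 4^{2k}\sqrt{\EE\big[4^{N_\ell}\big]}\le 4^{4k},
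\end{equation}
which completes the induction.
\end{proof}

\subsubsection{Error probability, decoding time, number of tests, and storage}\label{sec:numbers}

We now deduce each claim of Theorem~\ref{thm:main1}:
\begin{itemize}
\item {\em Error probability:} A defective node is never in a negative test, so $S\subseteq\Shat$. Given $\Gc^{(\lmax)}$, each of its non-defective items enters $\Shat$ with probability at most $2^{-R}=k^{-C'}$, since at most half of the tests are positive in each of the $R$ independent final sequences. Lemma~\ref{lem:moment} and Jensen's inequality give $\EE[N_{\lmax}]\le 4k$, so the union bound yields
\begin{equation}\label{eq:err}
\PP[\Shat\ne S]\le k^{-C'}\,\EE[N_{\lmax}]\le 4k^{-c}.
\end{equation}

\item {\em Decoding time:} The decoder reads one test outcome for each listed node before the final level, and $R$ outcomes for each listed item. It therefore runs in time $O(W)$, where
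\begin{equation}\label{eq:W}
W=N_{\lmin}+\dotsb+N_{\lmax-1}+R\,N_{\lmax}.
\end{equation}
Counting $N_{\lmax}$ a total of $R$ times, this is a sum of $m=\log\frac nk+R\le C'\log n$ list sizes. By convexity, $4^{W/m}$ is at most the average of the $m$ corresponding values $4^{N_\ell}$, so Lemma~\ref{lem:moment} gives $\EE[4^{W/m}]\le 4^{4k}$. By Markov's inequality,
\begin{equation}\label{eq:time}
\PP[W>5km]\le 4^{-5k}\,\EE\big[4^{W/m}\big]\le 4^{-k}.
\end{equation}
Outside this event, the decoding time is $O(km)=O(k\log n)$.

\item {\em Number of tests:} There are $m$ sequences of at most $16k$ tests, for a total of $O(k\log n)$.

\item {\em Storage:} There are at most $n+nR$ placements, each taking $O(\log k)$ bits, for a total of $O(n\log^2k)$. When $W\le 5km$, the lists and test outcomes take a further $O(k\log^2n)$ bits. This is also $O(n\log^2k)$, because $\log n\le(1+\log\frac nk)\log k$ and $(1+\log\frac nk)^2=O(\frac nk)$.
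\end{itemize}
Adding the probabilities in \eqref{eq:err} and \eqref{eq:time} completes the proof of Theorem~\ref{thm:main1}. \qed

\begin{remark*}
Although we did not need them, the two intermediate tail bounds of \cite{PS20} also follow for $C=16$. Lemma~\ref{lem:moment} directly gives $\PP[N_{\lmax}>5k]\le4^{-k}$. For the total number of nodes visited, suppose that $L=\log\frac nk\ge1$, and let $M_\ell=4^{N_\ell}\prod_{j=\lmin}^{\ell-1}2^{N_j}$. The conditional estimate in the proof of Lemma~\ref{lem:moment} gives $\EE[M_{\ell+1}]\le 4^{2k}\,\EE[M_\ell]$. Hence $\EE[M_{\lmax}]\le 4^{k+2kL}\le 2^{6kL}$, and Markov's inequality gives $\PP[\sum_\ell N_\ell>7kL]\le2^{-kL}$.
\end{remark*}

\section{Storage Reductions via Hashing}\label{sec:storage}

To avoid storing every placement, Price and Scarlett \cite[Sec.~3]{PS20} modify the algorithm in two ways. First, the placements in each sequence of tests are given by a random hash function, drawn independently for each sequence. Second, each level $\ell<\lmax$ has $\Ctil$ sequences of $Ck$ tests, and a listed node passes its children on only if all $\Ctil$ of its tests are positive. We analyze the same variant, assuming only that each hash function is \emph{$4$-wise independent}, i.e., its values at any four or fewer distinct nodes are independent and uniform.

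\subsection{Statement of Result}

Let $\Thash$ be the time needed to evaluate any one of the hash functions, and let $\Shash$ be the number of bits needed to store any one of them. The following strengthens \cite[Thm.~2]{PS20}.

\begin{theorem}\label{thm:main2}
{\em (Guarantees with $4$-Wise Independence)} Fix $c>0$, and set $C=8$ and $\Ctil=C'=\lceil c\rceil+1$. The above variant uses $O(k\log n)$ tests, and for every set $S$ of at most $k$ items, the following hold with probability at least $1-56k^{-c}$:
\begin{itemize}
\item $\Shat=S$;
\item the decoding time is $O(\Thash\, k\log n)$;
\item the storage is $O(k\log n+\Shash\log n)$ bits.
\end{itemize}
\end{theorem}

For example, a uniformly random polynomial of degree at most $3$ over the field with $8n$ elements is $4$-wise independent \cite{WC81}, and remains so when its output is truncated to $\log(8k)$ or $\log(2k)$ bits. If field operations take constant time, as is assumed in \cite{PS20}, then $\Thash=O(1)$ and $\Shash=O(\log n)$, and we obtain Main Result~2.

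\subsection{Analysis}

We keep the notation $N_\ell$, $W$, and $m$. The bound \eqref{eq:rec} still holds, with $Z_\ell$ now counting the non-defective nodes of $\Gc^{(\ell)}$ whose $\Ctil$ tests are all positive. In place of $4^{N_\ell}$, we track the excess $X_\ell=\max\{N_\ell-8k,0\}$.

\subsubsection{Bounding the list size}

The following proof uses the standard device of applying Chebyshev's inequality to a collision count under $4$-wise independence (e.g., see \cite[Sec.~3.2]{CV08}). This replaces the inclusion-exclusion calculation in \cite[App.~B]{PS20}.

\begin{lemma}\label{lem:excess}
{\em (Average Excess of the List Size)} In the setting of Theorem~\ref{thm:main2}, we have $\EE[X_\ell]\le 32k^{-c}$ for all $\ell=\lmin,\dotsc,\lmax$.
\end{lemma}

\begin{proof}
Condition on the hash functions of the levels before $\ell$, and write $a=k+N_\ell/8$. For a hash function $h$ of level $\ell<\lmax$, let $Q$ count the pairs $(u,v)$ with $h(u)=h(v)$, where $u\in\Gc^{(\ell)}$ is non-defective and $v$ is a defective node of the same level. There are at most $kN_\ell$ candidate pairs, and each collides with probability $\frac1{8k}$. Two distinct pairs share at most one node, so by $4$-wise independence, they both collide with probability $(\frac1{8k})^2$. Thus, $\mathrm{Var}[Q]\le\EE[Q]\le N_\ell/8$, and Chebyshev's inequality gives
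\begin{equation}
\PP\big[Q>k+N_\ell/4\big]\le\PP\big[Q-\EE[Q]>a\big]\le\frac{N_\ell/8}{a^2}\le\frac1a .
\end{equation}
Since $Z_\ell\le Q$ for each of the $\Ctil$ independent hash functions, the event $B=\{Z_\ell>k+N_\ell/4\}$ has conditional probability at most $a^{-\Ctil}$. We always have $Z_\ell\le N_\ell\le 8a$, so \eqref{eq:rec} gives $N_{\ell+1}\le 4k+\frac12N_\ell+16a\mathbf{1}_B$. Subtracting $8k$, we obtain
\begin{equation}
X_{\ell+1}\le\tfrac12X_\ell+16a\mathbf{1}_B .
\end{equation}
The last term has conditional mean at most $16a^{1-\Ctil}\le16k^{-c}$. Removing the conditioning gives $\EE[X_{\ell+1}]\le\frac12\EE[X_\ell]+16k^{-c}$, and the lemma follows by induction from $X_{\lmin}=0$.
\end{proof}

\subsubsection{Error probability, decoding time, number of tests, and storage}

We deduce Theorem~\ref{thm:main2} along the lines of Section~\ref{sec:numbers}:
\begin{itemize}
\item {\em Error probability:} In each final sequence, a given non-defective item shares a test with some defective with probability at most $k\cdot\frac1{2k}=\frac12$, so the first inequality in \eqref{eq:err} remains valid. Lemma~\ref{lem:excess} gives $\EE[N_{\lmax}]\le8k+32\le24k$, and hence $\PP[\Shat\ne S]\le24k^{-c}$.

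\item {\em Decoding time:} By Lemma~\ref{lem:excess} and Markov's inequality, we have
\begin{equation}\label{eq:excess}
X_{\lmin}+\dotsb+X_{\lmax-1}+R\,X_{\lmax}\le m
\end{equation}
with probability at least $1-32k^{-c}$. In this case $W\le(8k+1)m$, and the decoding time is $O(\Thash\Ctil W)=O(\Thash\,k\log n)$.

\item {\em Number of tests:} There are at most $\Ctil m=O(\log n)$ sequences of at most $8k$ tests.

\item {\em Storage:} The hash functions take $O(\Shash\log n)$ bits, and the test outcomes take $O(k\log n)$ bits. The decoder holds two lists at a time, and under \eqref{eq:excess} each has at most $8k+m$ nodes, so they take $O(k\log n+\log^2n)$ bits. The term $\log^2n$ is absorbed because $\Shash=\Omega(\log n)$. To see this, note that the $n$ values of a final-level hash function, once centered, are non-zero and pairwise orthogonal random variables, so its family has at least $n$ members.
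\end{itemize}
The two failure probabilities add up to $56k^{-c}$, which proves Theorem~\ref{thm:main2}. \qed

\section{Conclusion}

We have shown that the guarantees of non-adaptive binary splitting follow from one moment bound on the list size at each level. A similar induction shows that $4$-wise independent hashing attains the same scaling in the number of tests, decoding time, and error probability with much less storage. Our analysis of the low-storage variant uses $4$-wise independence only to bound the variance of a collision count, and it would be interesting to know whether pairwise independence gives the same high-probability bound on the decoding time.

\end{document}
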